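# Second-Order Epi-Derivatives in Generic Families of Nonlinear Programs: The Exact Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The essential objective $g(F(x,a))$ of a nonlinear program with $p$ parameters is studied without a constraint qualification. The mapping $F$ is of class $\mathcal C^k$, $k\ge2$. The function $g$ is convex piecewise linear-quadratic or, more generally, semialgebraic and locally Lipschitz on a closed convex domain. If $p<k$, a generic family is twice epi-differentiable, improper limits being allowed, at every feasible point for every parameter value. Its epi-derivatives are those of its Taylor model of degree $k$. If $p\ge k$, and the domain of $g$ has interior points and is not the whole space, then even first-order epi-differentiability fails somewhere for a residual subset of a nonempty open set of families. For the class of all lower semicontinuous semialgebraic $g$, the exact bound for second-order epi-differentiability is $p<k-1$.

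## 1. Introduction

Rockafellar [15] derived second-order optimality conditions by approximating the epigraph of the essential objective $f=g\circ F$. When $g$ is convex piecewise linear-quadratic and $F$ is of class $\mathcal C^2$, the approximation exists under the *basic constraint qualification* [14]: no nonzero normal $y$ to the domain of $g$ at $F(x)$ has $y\nabla F(x)=0$. In [15, §5] he defends this hypothesis on the ground that it singles out situations where the approximation is available. Mohammadi, Mordukhovich and Sarabi [10], [11] have since weakened it to metric subregularity and enlarged the class of functions $g$.

For a single generic problem such hypotheses cost nothing [17], [4]. In a family of problems their failure can be unavoidable. The constraint $|x|^2\le a$ violates both at $a=0$, and every nearby family violates both at some nearby $a$. We ask whether the approximation itself must then break down. How many parameters can a generic family have before one of its members fails to be twice epi-differentiable?

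We consider

$$f_a(x)=g(F(x,a)),\qquad F:\mathbf R^n\times\mathbf R^p\to\mathbf R^d\ \text{ of class }\mathcal C^k,\quad 2\le k<\infty. \tag{1.1}$$

Throughout, $g$ is fixed, proper, lower semicontinuous and semialgebraic, with effective domain $D$. The main theorem also assumes:

**(A)** $D$ is closed and convex, and $g$ is locally Lipschitz relative to $D$.

This covers the functions $g$ of [15] and those of semidefinite and second-order cone programming.

Give the space of families $F$ the topology of locally uniform convergence of derivatives up to order $k$. We call a property *generic* if it holds on a dense $G_\delta$ set and if, for every $F$, it holds for $F(x,a)+P(x)$ for almost every polynomial mapping $P$ of degree at most $k$. All components of $F$ are thus subject to perturbation.

Under (A), and with improper limits allowed, we prove that twice epi-differentiability at all feasible points of all members is generic when $p<k$. If $D$ has interior points and $D\ne\mathbf R^d$, it is not generic when $p\ge k$. The threshold then depends neither on the dimensions nor on $g$. The $\mathcal C^2$ data of [15] support exactly one parameter, and each further derivative supports one more.

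In §2 we compare $f$ with its Taylor model under qualifications of higher order. In §3 we count the jets at which these fail, which settles the case $p\le k-2$ without (A). The borderline case $p=k-1$ needs a different argument, given in §4. The bounds are shown to be exact in §5.

## 2. Qualifications of higher order

We suppress the parameter and call $x$ *feasible* if $f(x)$ is finite. At such a point let

$$\Delta_tf(x)(\xi)=\frac{f(x+t\xi)-f(x)}{t},\qquad \Delta_t^2f(x,v)(\xi)=\frac{f(x+t\xi)-f(x)-t\,v\cdot\xi}{t^2/2}.$$

Let $S_t$ be the epigraph of either quotient, and let $S^+\supset S^-$ be the outer and inner limits of $S_t$ as $t\downarrow0$. The quotients *epiconverge* if $S^+=S^-$, or equivalently if the distance from each point to $S_t$ converges.

The function $f$ is *epi-differentiable* at $x$ if the first quotients epiconverge, to $f'_x$ say. An *epi-gradient* is a vector $v$ with $v\cdot\xi\le f'_x(\xi)$ for all $\xi$. The function is *twice epi-differentiable* at $x$ if, in addition, the second quotients epiconverge for every epi-gradient $v$. Their limit is denoted by $f''_{x,v}$.

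Unlike [15], we do not require that the limits be proper or that an epi-gradient exist; compare [16, Chapter 13]. The limit $f''_{x,v}$ is proper exactly when $f(x')\ge f(x)+v\cdot(x'-x)-O(|x'-x|^2)$, as happens for $v=0$ at any local minimum. It is improper for the indicator of the cusp $x_2^2\le x_1^3$ with $v=(0,1)$, and cusps occur stably in smooth two-parameter families. Corollary 4.6 recovers the stricter definition for one parameter.

In proofs the point under study is the origin.

**LEMMA 2.1.** *The set $S^+$ is the union of $\{0\}\times[0,\infty)$ and the closure of $\{(\xi,\beta)\in S^+:\xi\ne0\}$. Hence epiconvergence, and the limit, are determined by the parts of $S^\pm$ where $\xi\neq0$.*

PROOF. The half-line lies in every $S_t$. Suppose $(x_j/t_j,\beta_j)\in S_{t_j}$ tends to $(0,\beta)$ with $\beta<0$. Then $0<|x_j|=o(t_j)$ for large $j$, and we may assume $x_j/|x_j|\to\xi$. For fixed $\epsilon>0$, the quotient with step $|x_j|/\epsilon$, evaluated at $\epsilon x_j/|x_j|$, tends to $-\infty$. Thus $(\epsilon\xi,\beta)\in S^+$. The last assertion follows because $S^-$ is closed. ■

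A *regular normal* to a set at $\bar w$ is a vector $\nu$ with $\nu\cdot(w-\bar w)\le o(|w-\bar w|)$ on the set.

**DEFINITION 2.2.** Let $F$ be of class $\mathcal C^l$, $l\ge1$. The *qualification of order $l$* holds at a feasible point $x$ if there are no points $x_j\to x$ with $t_j=|x_j-x|>0$, points $(u_j,r_j)\in\operatorname{epi}g$, and unit regular normals $(y_j,\lambda_j)$ to $\operatorname{epi}g$ at $(u_j,r_j)$, such that

$$F(x_j)-u_j=o(t_j^l),\qquad r_j-f(x)=O(t_j),\qquad |y_j\nabla F(x_j)|+|\lambda_j|=o(t_j^{l-1}). \tag{2.1}$$

The condition depends only on the $l$-jet of $F$ at $x$, that is, its Taylor polynomial of degree $l$. It becomes weaker as $l$ grows. For systems of equations it is Kuo's criterion for sufficiency of jets [9]. It is also closely related to Gfrerer's conditions for metric pseudo-regularity [5], and the next lemma is an estimate of that type.

**LEMMA 2.3.** *Let the qualification of order $l$ hold at $0$. Suppose $0\ne x_j\to0$, $r_j-f(0)=O(|x_j|)$, and*

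$$\delta_j:=\operatorname{dist}((F(x_j),r_j),\operatorname{epi}g)=o(|x_j|^l).$$

*Then $\operatorname{dist}((x_j,r_j),\operatorname{epi}f)=O(\delta_j/|x_j|^{l-1})$.*

PROOF. Let $\rho_j$ be the smaller of $|x_j|$ and the distance to be estimated. If the assertion fails, then along a subsequence $\rho_j,\delta_j>0$ and $\delta_j/\rho_j=o(|x_j|^{l-1})$. Minimize

$$\operatorname{dist}((F(x),r),\operatorname{epi}g)+(2\delta_j/\rho_j)\,|(x,r)-(x_j,r_j)|$$

over the closed ball of radius $\rho_j$ about $(x_j,r_j)$. A minimizer $(x_j',r_j')$ lies within $\rho_j/2$ of the center. The first term there is therefore positive and at most $\delta_j$, and $|x_j'|$ is comparable to $|x_j|$.

Let $q_j$ be a point of $\operatorname{epi}g$ nearest to $(F(x_j'),r_j')$, and let $(y_j,\lambda_j)$ be the unit vector from $q_j$ toward that point. It is a regular normal at $q_j$. The function $|(F(x),r)-q_j|$ majorizes the first term and agrees with it at the minimizer. Its gradient there, $(y_j\nabla F(x_j'),\lambda_j)$, consequently has norm at most $2\delta_j/\rho_j$. This gives (2.1), a contradiction. ■

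**THEOREM 2.4.** *Let the qualification of order $l$ hold at $x$.*

(a) *If $F$ is of class $\mathcal C^l$, then $f$ is epi-differentiable at $x$.*

(b) *If $F$ is of class $\mathcal C^{l+1}$, then $f$ is twice epi-differentiable at $x$.*

PROOF. Consider the quotient of order $i\in\{1,2\}$, and let $J$ be the jet of $F$ of degree $l+i-1$. It satisfies the same qualification. The quotients of $g\circ J$ epiconverge, because the distance from a point to their epigraphs is a bounded semialgebraic function of $t$.

Suppose $(\xi,\beta)$, with $\xi\ne0$, is a limit of points of $S_{t_j}$ for one of the functions $g\circ F$, $g\circ J$. These points come from points $(x_j,r_j)$ in the epigraph of that function, with $x_j/t_j\to\xi$ and $r_j-f(0)=O(t_j)$. Since $F(x_j)-J(x_j)=o(t_j^{l+i-1})$, Lemma 2.3 gives points of the other epigraph at distance $o(t_j^i)$. After rescaling they also tend to $(\xi,\beta)$. The two functions thus have the same sets $S^\pm$ where $\xi\ne0$, and Lemma 2.1 applies. ■

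That definability yields epi-limits is a known principle; see for instance [12, Proposition 3.3]. The extra derivative in (b) cannot be dropped. The $\mathcal C^2$ system

$$x_1\ge0,\qquad x_2^2\le x_1^2+|x_1|^3\sin\log|x_1| \tag{2.2}$$

satisfies the qualification of order 2 at the origin. Its upper boundary is $x_2=x_1+\frac12x_1^2\sin\log x_1+O(x_1^3)$. For the epi-gradient $v=(-1,1)$, the second quotients of its indicator therefore have no epi-limit at $\xi=(1,1)$.

## 3. Counting the exceptional jets

We use the elementary properties of semialgebraic sets freely, including choice and the calculus of dimensions [1]. Two further facts are needed.

**(F1)** (Puiseux's theorem with parameters [13].) Let $U$ be a semialgebraic analytic manifold. Let $h(\sigma,t)$ be a semialgebraic mapping that, for each $\sigma\in U$, is defined and bounded for small $t>0$. Then for some nonempty open $U'\subset U$, integer $q\ge1$ and $\epsilon>0$, the mapping $h(\sigma,\tau^q)$, $\tau>0$, extends analytically to $U'\times(-\epsilon,\epsilon)$.

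**(F2)** ([3, Proposition 4 and Lemma 8], with [16, Theorem 8.9].) The set $D$ has a finite partition into semialgebraic $\mathcal C^1$ manifolds with the following property. If $(y,0)$ is a limit of regular normals to $\operatorname{epi}g$ at points tending to $(u,g(u))$, then $y$ is orthogonal at $u$ to the manifold containing $u$.

Let $\mathcal J^l$ be the space of polynomial mappings $\mathbf R^n\to\mathbf R^d$ of degree at most $l$. Let $B^l$ consist of those $J$ with $J(0)\in D$ for which the qualification of order $l$ fails at $0$. This set is semialgebraic by the Tarski–Seidenberg theorem. For $l\ge2$, truncation maps $B^l$ into $B^{l-1}$.

**THEOREM 3.1.** *The set $B^1$ has codimension at least $n+1$. For $l\ge2$, the set $B^l$ has empty interior in each fiber of the truncation $\mathcal J^l\to\mathcal J^{l-1}$. Consequently $B^l$ has codimension at least $n+l$.*

PROOF. Write a 1-jet as $(u,A)$. If it lies in $B^1$, passage to the limit in (2.1) gives a unit vector $y$ as in (F2) with $yA=0$. The pairs $(u,y)$ allowed by (F2) form a set of dimension at most $d-1$, and $yA=0$ imposes $n$ independent conditions on $A$. Hence $\dim B^1\le d+nd-n-1$.

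Now let $l\ge2$. Suppose $J=J_0+H$ lies in $B^l$ for a fixed $J_0\in\mathcal J^{l-1}$ and all $H$ in an open ball of homogeneous mappings of degree $l$. Put $r_0=g(J_0(0))$. For a suitable $C=C(H)$, consider the infimum of

$$t^{-l}|J(x)-u|+t^{1-l}(|y\nabla J(x)|+|\lambda|)$$

over $|x|=t$, points $(u,r)\in\operatorname{epi}g$ with $|r-r_0|\le Ct$, and unit regular normals $(y,\lambda)$ there. It is semialgebraic in $t$ and has lower limit $0$, so it tends to $0$. By semialgebraic choice we obtain functions $x,u,r,y,\lambda$ of $(H,t)$ that satisfy (2.1) as $t\downarrow0$, for each $H$.

Apply (F1) to

$$\big(x/t,\ (r-r_0)/t,\ (J(x)-u)/t^l,\ y\big),$$

and fix $H$ in the resulting open set. The limits $\xi$ of $x/t$ and $\bar y$ of $y$ are unit vectors. Differentiate with respect to $H$, at fixed $t$, in the direction $\dot H(x)=(\xi\cdot x)^l\bar y$. The third component above vanishes at $t=0$ for all $H$. Therefore

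$$\dot x=O(t),\qquad \dot r=O(t),\qquad \dot H(x)+\nabla J(x)\dot x-\dot u=o(t^l).$$

The variation of $(u,r)$ is two-sided and stays in $\operatorname{epi}g$, so $y\cdot\dot u+\lambda\dot r=0$. It follows that

$$y\cdot\dot H(x)=-y\nabla J(x)\dot x-\lambda\dot r+o(t^l)=o(t^l).$$

But the left side is $t^l(1+o(1))$. This contradiction proves the second assertion, and the third follows by induction. ■

For systems of equations, the idea that a generic extension of a jet is sufficient goes back to Thom [18] and Kuo [9]. Theorem 3.1 shows that the singularities of a semialgebraic epigraph cost nothing in this count.

The $k$-jet of a $\mathcal C^k$ family is merely continuous in $(x,a)$, so the usual transversality argument needs a modification.

**LEMMA 3.2.** *Let $E\subset\mathcal J^k$ be semialgebraic of codimension greater than $n+p$, and let its truncation $E'\subset\mathcal J^{k-1}$ have codimension at least $n+p$. Then, generically, no $k$-jet of any $F(\cdot,a)$ lies in $E$.*

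PROOF. Passing to the closure of $E$ preserves the hypotheses, so let $E$ be closed. Write the $k$-jet of $F(\cdot,a)$ at $x$ as $J_F(x,a)+H_F(x,a)$, with $J_F\in\mathcal J^{k-1}$ and $H_F$ in the space $\mathcal H$ of homogeneous mappings of degree $k$. The mapping $J_F$ is of class $\mathcal C^1$.

Suppose a jet of $F+P$ lies in $E$. Let $J'$ be its truncation and $H$ the part of $P$ of degree $k$. Then

$$P=\big(J'-J_F(x,a)+H\big)(\,\cdot-x),\qquad J'+H+H_F(x,a)\in E. \tag{3.1}$$

Partition $E'$ into finitely many semialgebraic manifolds $S$. The first formula in (3.1) defines a $\mathcal C^1$ mapping from $\mathbf R^{n+p}\times S\times\mathcal H$ to $\mathcal J^k$, whose source has dimension at most $\dim\mathcal J^k$. If the dimension is smaller, the image is null.

If the dimensions are equal, $E$ has smaller dimension than $S\times\mathcal H$. By Fubini's theorem the second condition in (3.1) then defines a null subset of the source, and its image is again null. Thus almost every $P$ has the required property.

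Finally, avoiding $E$ on a compact set of points $(x,a)$ is an open condition on $F$. It is dense because $P$ can be taken arbitrarily small. ■

**THEOREM 3.3.** *If $p\le k-1$, then generically every member of the family satisfies the qualification of order $p+1$, and is epi-differentiable, at all its feasible points. If $p\le k-2$, it is also twice epi-differentiable there.*

PROOF. Let $E$ consist of the $k$-jets whose $(p+1)$-jet lies in $B^{p+1}$. Its codimension exceeds $n+p$. The same is true of its truncation unless $k=p+1$, in which case the truncation lies in $B^p$ and has codimension at least $n+p$. Apply Lemma 3.2 and Theorem 2.4. ■

**COROLLARY 3.4.** *Let $D$ be any nonempty closed semialgebraic set, and let $p<k$. Generically, for every $a$ and every $\bar x\in C_a=\{x:F(x,a)\in D\}$, there is a constant $c$ with*

$$\operatorname{dist}(x,C_a)\le c\,\operatorname{dist}(F(x,a),D)^{1/(p+1)}\quad\text{for all $x$ near $\bar x$}.$$

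PROOF. Take $g$ to be the indicator of $D$, and put $l=p+1$, $\bar x=0$. If the bound fails, there are $x_j\to0$ with $0<\rho_j=\operatorname{dist}(x_j,C_a)\le|x_j|$ and $\delta_j=\operatorname{dist}(F(x_j,a),D)=o(\rho_j^l)$. Lemma 2.3 gives $\rho_j^l\le\rho_j|x_j|^{l-1}=O(\delta_j)$, a contradiction. ■

## 4. The borderline case and the main theorem

When $p=k-1$, Theorem 3.3 provides only the qualification of order $k$, and (2.2) shows that this is not enough. We shall see that under (A) the remaining points of a generic family reduce to a single constraint of the following kind. The symbol $\delta_\Omega$ denotes the indicator of $\Omega$.

**LEMMA 4.1.** *Let $\psi$ be of class $\mathcal C^k$ near $0$ in a Euclidean space $W$, with $\psi(0)=0$, $\nabla\psi(0)=0$, and Hessian $H$ of corank at most one. Assume there is no sequence $0\ne w_j\to0$ with*

$$\psi(w_j)=o(|w_j|^k),\qquad \nabla\psi(w_j)=o(|w_j|^{k-1}). \tag{4.1}$$

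*Let $\Omega$ be $\{\psi=0\}$ or $\{\psi\ge0\}$, with tangent cone $T$ at $0$. Let $\theta$ be of class $\mathcal C^2$, with $\theta(0)=0$ and $\nabla\theta(0)\cdot\xi\ge0$ on $T$. Then the second quotients of $\theta+\delta_\Omega$ at $0$, for $v=0$, epiconverge.*

PROOF. The hypothesis on (4.1) gives the qualification of order $k$ for the constraint, so $\Omega/t\to T$ by Theorem 2.4(a). If $\nabla\theta(0)=0$, the quotients therefore epiconverge to $\xi\cdot\nabla^2\theta(0)\xi+\delta_T(\xi)$.

Suppose $\nabla\theta(0)\ne0$. Then $T$ contains no symmetric set that spans $W$. By the intermediate value theorem, $T$ contains every $\xi$ with $\xi\cdot H\xi=0$ and $H\xi\ne0$, and these vectors span $W$ if $H$ is indefinite. In the inequality case $T$ also contains the symmetric open set where $\xi\cdot H\xi>0$. Hence $H$ is negative semidefinite, after a possible change of sign in the equality case. If it is negative definite, $0$ is isolated in $\Omega$ and the conclusion is immediate.

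Otherwise choose linear coordinates $w=(\zeta,s)$, $s\in\mathbf R$, in which $\psi=-|\zeta|^2+o(|w|^2)$. The local maximizer $\bar\zeta(s)$ of $\psi(\cdot,s)$ is of class $\mathcal C^{k-1}$ and is $o(s)$. The function $\chi(s)=\psi(\bar\zeta(s),s)$ is of class $\mathcal C^k$, because $\chi'(s)=\partial_s\psi(\bar\zeta(s),s)$. It is $o(s^2)$, and its $k$-jet is nonzero since (4.1) is excluded. Thus

$$\chi(s)=cs^\nu+o(s^\nu),\qquad c\ne0,\quad 3\le\nu\le k.$$

In particular $\bar\zeta$ and $\bar\theta(s)=\theta(\bar\zeta(s),s)$ are of class $\mathcal C^2$.

With $\zeta=\bar\zeta(s)+\eta$ we have $\psi=\chi(s)-|\eta|^2(1+o(1))$. On $\Omega$ it follows that $\eta=O(|s|^{3/2})$ and

$$\theta=\bar\theta(s)+\alpha\cdot\eta+o(s^2),\qquad \alpha=\nabla_\zeta\theta(0).$$

Let $\mu(s)$ be the minimum of $\theta$ on the local slice of $\Omega$ at $s$. On each side of $s=0$, either the slices are eventually empty and $\mu=\infty$, or

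$$\mu(s)=\bar\theta(s)-(1+o(1))|\alpha|\sqrt{\chi(s)}+o(s^2).$$

Here the upper estimate holds because, when $\chi(s)>0$, every ray in the $\eta$-space contains a zero of $\psi$ at distance $(1+o(1))\sqrt{\chi(s)}$.

It follows that $\mu(s)/s^2$ has one-sided limits in $[-\infty,\infty]$. The slices lie within $o(s)$ of the $s$-axis. So at $\xi=(0,\sigma)\ne0$ the epi-limit is $2\sigma^2$ times the corresponding one-sided limit, and off the axis it is $\infty$. Lemma 2.1 completes the proof. ■

Assume (A) for the rest of this section. We write $T_D$ and $N_D$ for the tangent and normal cones of convex analysis.

**LEMMA 4.2.** *There is a finite partition of $D$ into semialgebraic analytic manifolds $M$, on each of which $g$ is analytic, with the following property. If $u\to u_0$ within $M$ and $s\downarrow0$, then $\Delta_sg(u)$ epiconverges to $g'_{u_0}$ and $(D-u)/s\to T_D(u_0)$.*

PROOF. Begin with any finite partition into semialgebraic analytic manifolds on which $g$ is analytic. For a fixed $q\in\mathbf R^{d+1}$, (F1) shows that $\operatorname{dist}(q,\operatorname{epi}\Delta_sg(u))$ extends continuously to $s=0$ over an open dense subset of $M$. Apply Baire's theorem to the rational points $q$. Since distances are 1-Lipschitz in $q$, the asserted epiconvergence holds at a dense set of points $u_0\in M$.

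The set where it fails is semialgebraic, so it has smaller dimension than $M$. Remove its relative closure, partition that closure, and continue by induction on dimension. The convergence of the domains follows from the local Lipschitz property. ■

Fix this partition. The unit normal bundle of a manifold $M$ with $\dim M<d$ has dimension $d-1$. It contains the set $\mathcal N_M$ of pairs $(u,y)$ with $u\in M$, $y\in N_D(u)$ and $|y|=1$.

Call a 1-jet $(u_0,A)$ with $u_0\in M$ *simple* if the normals $y$ to $M$ at $u_0$ with $yA=0$ form a line $\mathbf Ry_0$, where $(u_0,y_0)$ is an interior point of $\mathcal N_M$ in that bundle. The interiority requirement is a form of strict complementarity, as in [2].

For a simple jet, let $L$ be the tangent space of $M$ at $u_0$, and put

$$Z=L^\perp\cap y_0^\perp,\qquad W=\{\xi:A\xi\in L\}.$$

Each $u$ near $u_0$ is uniquely the sum of a nearby point of $M$ and a vector $\gamma(u)\in L^\perp$. The mapping $\gamma$ is analytic, $\nabla\gamma(u_0)$ is the projection on $L^\perp$, and $\gamma(u+c)=\gamma(u)+c$ for small $c\in L^\perp$.

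The *reduced Hessian* of $F$ is the Hessian of $-y_0\cdot\gamma(F(x))$ at $0$, restricted to $W$. It differs from the restriction of $-\nabla^2(y_0\cdot F)(0)$ by a term that depends only, and semialgebraically, on the 1-jet.

**LEMMA 4.3.** *The simple 1-jets have codimension at least $n+1$. The other 1-jets that violate the basic constraint qualification have codimension at least $n+2$.*

PROOF. For each $M$, the triples $(u,y,A)$ with $(u,y)$ in the unit normal bundle and $yA=0$ form a set of dimension at most $\dim\mathcal J^1-n-1$. This proves the first assertion.

For a jet of the second kind there are two possibilities. Either its fiber in this set has positive dimension, or it comes from a noninterior point of $\mathcal N_M$. The noninterior points form a set of dimension at most $d-2$. In both cases one more dimension is lost. ■

**PROPOSITION 4.4.** *Let $F$ be of class $\mathcal C^k$. Suppose that at $0$ its 1-jet is simple, its reduced Hessian has corank at most one, and the qualification of order $k$ holds. Then $f$ is twice epi-differentiable at $0$.*

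PROOF. Theorem 2.4(a) gives epi-differentiability. Fix an epi-gradient $v$. We reduce the second quotients to those of Lemma 4.1.

*Coordinates.* Write

$$F(x)=m+z-\phi y_0,\qquad m\in M,\quad z\in Z,\quad \phi\in\mathbf R,$$

and let $w$ be the projection of $x$ on $W$. By simplicity, the derivative of $z$ at $0$ is surjective and has kernel $W$. Thus $(z,w)$ are local $\mathcal C^k$ coordinates. We have $\nabla\phi(0)=0$, and the Hessian of $\psi(w)=\phi(0,w)$ is the reduced Hessian.

By interiority there is $\rho>0$ such that

$$\eta\nabla\gamma(m)\in N_D(m)\quad\text{for $m\in M$ near $u_0$ and }\eta\in L^\perp,\ |\eta-y_0|\le\rho. \tag{4.2}$$

At a feasible point this gives $\eta\cdot(z-\phi y_0)\le0$, and hence $\phi\ge\rho|z|$. Since $\phi=O(|x|^2)$, feasible points near $0$ satisfy

$$z=\phi b\ \text{ with }|b|\le1/\rho,\qquad x=w+O(|w|^2),\qquad \psi(w)=\phi\,(1+O(|w|)). \tag{4.3}$$

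*Exclusion of (4.1).* Given such a sequence, let $x_j$ have coordinates $(0,w_j)$, and put

$$u_j=m(0,w_j),\qquad \eta_j=y_0+\nabla_z\phi(0,w_j),\qquad y_j=\eta_j\nabla\gamma(u_j).$$

Then $F(x_j)-u_j=-\psi(w_j)y_0$. In the coordinates $(z,w)$, the function $\eta_j\cdot\gamma(F(x))$ has gradient $(0,-\nabla\psi(w_j))$ at $x_j$. As $\nabla\gamma(F(x_j))=\nabla\gamma(u_j)$, we get $y_j\nabla F(x_j)=o(|x_j|^{k-1})$.

By (4.2), $(y_j,0)$ is a regular normal to $\operatorname{epi}g$ at $(u_j,g(u_j))$. Also $y_j\to y_0$ and $g(u_j)-g(u_0)=O(|x_j|)$. This contradicts the qualification of order $k$.

*The objective.* The function $\theta_0(z,w)=g(m)-g(u_0)-v\cdot x$ is of class $\mathcal C^2$. Put $\ell=\nabla_z\theta_0(0)$. At feasible points,

$$f(x)-f(0)-v\cdot x=\theta_0(0,w)+\phi\,\big[\ell\cdot b+\Delta_\phi g(m)(b-y_0)\big]+O(|w|^3), \tag{4.4}$$

where the middle term is $0$ if $\phi=0$. Let $Y=\{b\in Z:b-y_0\in T_D(u_0)\}$, which is compact by (4.2).

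If $Y$ is empty, then $\phi=0$ at all feasible points near $0$; otherwise, by Lemma 4.2, the vectors $b$ would have a cluster point in $Y$. The feasible set is then given by $z=0$, $\psi(w)=0$. In this case put $\Omega=\{\psi=0\}$ and $\theta=\theta_0(0,\cdot)$.

If $Y$ is nonempty, let $b^*$ minimize the finite lower semicontinuous function $\ell\cdot b+g'_{u_0}(b-y_0)$ on $Y$, with value $\kappa$. Put $\Omega=\{\psi\ge0\}$ and $\theta=\theta_0(0,\cdot)+\kappa\psi$.

We claim that in both cases the feasible points near $0$ project onto $\Omega$ near $0$, and that

$$\inf\{f(x)-f(0)-v\cdot x:\ x\text{ near $0$ with coordinate }w\}=\theta(w)+o(|w|^2)\quad(w\in\Omega). \tag{4.5}$$

Only the second case needs proof. Feasible points project into $\Omega$ by (4.3). By Lemma 4.2 the bracket in (4.4) is at least $\kappa-o(1)$, which gives the lower estimate.

*The upper estimate.* Fix $\epsilon>0$ and define

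$$Y_\epsilon(m,s)=\{b\in Z:\ |b-b^*|\le\epsilon,\ m+s(b-y_0)\in D\}.$$

These sets are convex and have closed graph. They are also nonempty for $m\in M$ near $u_0$ and small $s\ge0$. For $s=0$ this is clear. For $s>0$, put $c^*=b^*-y_0$ and take a basis $e_i$ of $L$. For small $\sigma>0$ the points $(1\pm\sigma)c^*$ and $c^*\pm\sigma e_i$ lie in $T_D(u_0)$. Their projections on $L+\mathbf Ry_0$ have $-y_0$ in the interior of their convex hull. By Lemma 4.2 they are approximated by points of the convex set $(D-m)/s$. A convex combination of the latter has the form $b-y_0$ with $b\in Y_\epsilon(m,s)$.

For small $w\in\Omega$ and $|b-b^*|\le\epsilon$, the mapping $s\mapsto\phi(sb,w)$ is a contraction of $[0,2\psi(w)]$. Its fixed point $s(b)$ is continuous in $b$. Kakutani's theorem now gives

$$b\in Y_\epsilon\big(m(s(b)b,w),\,s(b)\big).$$

The point with coordinates $(s(b)b,w)$ is feasible. If $s(b)>0$, epiconvergence and the Lipschitz property of $g$ bound its bracket in (4.4) by $\kappa+O(\epsilon)+o(1)$. If $s(b)=0$, then $\psi(w)=0$ and no estimate is needed. Since $\epsilon$ is arbitrary, (4.5) follows.

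By (4.3) and (4.5), the second quotients of $f$ for $v$ have the same sets $S^\pm$ as those of $\theta+\delta_\Omega$ for $0$. Since $v$ is an epi-gradient, (4.5) also gives $\nabla\theta(0)\cdot\xi\ge0$ on the tangent cone of $\Omega$. Lemma 4.1 applies. ■

We can now state the main result.

**THEOREM 4.5.** *Assume* (A) *and $p<k$. For a generic family (1.1), every $f_a$ is twice epi-differentiable at each of its feasible points $x$. Its first and second epi-derivatives there are those of $g\circ J$ at $0$, where $J$ is the $k$-jet of $F(\cdot,a)$ at $x$.*

PROOF. Let $E$ consist of the $k$-jets whose truncation lies in $B^{k-1}$ and which have at least one of these properties:

(i) the 1-jet is not simple;

(ii) the 1-jet is simple and the reduced Hessian has corank at least two;

(iii) the jet lies in $B^k$.

Locally $g$ is the sum of a Lipschitz function and $\delta_D$. The vectors $y$ in (F2) therefore belong to $N_D(u)$ [16, Corollary 10.9], so every jet in $E$ violates the basic constraint qualification.

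In case (i) the 1-jets have codimension at least $n+2$ by Lemma 4.3. By Theorem 3.1, each of the degrees $2,\dots,k-1$ adds at least one. In case (ii) the 2-jets have codimension at least $n+4$, since symmetric matrices of corank at least two have codimension three. Each of the degrees $3,\dots,k-1$ adds at least one. Case (iii) is covered by Theorem 3.1.

Thus $E$ has codimension at least $n+k>n+p$. Its truncation has codimension at least $n+k-1\ge n+p$. By Lemma 3.2 a generic family avoids $E$.

Let $J\notin E$ and $J(0)\in D$. Then *every* $\mathcal C^k$ mapping with jet $J$ yields a twice epi-differentiable function. This follows from Theorem 2.4(b) if the truncation of $J$ is outside $B^{k-1}$, and from Proposition 4.4 otherwise.

It remains to identify the derivatives. Choose a smooth function $\omega$, bounded together with its derivatives, that takes each of the values $0$ and $1$ on arbitrarily long intervals tending to $-\infty$. If $F$ has jet $J$, then

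$$\tilde F(x)=J(x)+\omega(\log|x|)\,(F(x)-J(x))$$

is of class $\mathcal C^k$ with the same jet, by Leibniz's rule. On compact sets not containing $0$, the quotients of $g\circ\tilde F$ eventually agree with those of $g\circ F$ along one sequence $t_j\downarrow0$, and with those of $g\circ J$ along another. They epiconverge, so Lemma 2.1 shows that the first epi-derivatives agree. Hence the epi-gradients agree, and the same argument applies to the second epi-derivatives. ■

A point is a local minimizer in the strong sense of [15] exactly when $0$ is an epi-gradient and $f''_{x,0}$ is positive away from the origin [16, Theorem 13.24]. In the families of Theorem 4.5 this is therefore decided by the $k$-jet at every point, whether or not multipliers exist. The epi-derivatives are semialgebraic, although we claim no multiplier formula for them.

**COROLLARY 4.6.** *If $g$ is convex piecewise linear-quadratic and $p\le1$, then generically epi-gradients exist and all the epi-derivatives are proper, at every feasible point of every member. Twice epi-differentiability thus holds in the original sense of* [15].

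PROOF. Such a function has a subgradient $y$ at every point of $D$ [16, Proposition 10.21], and $y\nabla F(x)$ is an epi-gradient. Hence $f'_x$ is proper.

By Lemmas 4.3 and 3.2, generically every failure of the basic constraint qualification is simple and has a nonsingular reduced Hessian. Where that qualification holds, [15, Theorem 3.3] applies. At the other points, the proof of Lemma 4.1 shows that $\nabla\theta(0)=0$ or that $0$ is isolated in $\Omega$. Then (4.5) supplies the quadratic lower bound needed for properness. ■

Generic families have previously been studied by classifying their singular points. Jongen, Jonker and Twilt [7] did so for one parameter, and Hamada, Hayano and Teramoto [6] for smooth constraint systems with up to four parameters. For $\mathcal C^\infty$ equations and inequalities, finite determinacy in singularity theory already suggests that some finite jet should suffice. Theorem 4.5 needs no full classification, admits nonpolyhedral $D$, and gives the degree $p+1$ for $p\ge1$.

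## 5. Exactness of the bounds

Polynomial families are dense, and their quotients always epiconverge. Failure therefore cannot occur on an open set of families. It can occur on a residual subset of one.

**THEOREM 5.1.** *Assume* (A), *and suppose that $D$ has interior points and $D\ne\mathbf R^d$. Let $n\ge1$ and $p\ge k$. There is a nonempty open set $\mathcal U$ of $\mathcal C^k$ families such that, for all $F$ in a residual subset of $\mathcal U$, some $f_a$ fails to be epi-differentiable at some feasible point.*

PROOF. Near some boundary point $\bar u$, the boundary of $D$ is an analytic graph. There $D=\{h\ge0\}$, where $h$ is analytic, $h(\bar u)=0$, and $h(u+\sigma e)=h(u)+\sigma$ for a unit vector $e$. Write $x=(\zeta,s)$ with $s\in\mathbf R$, set all parameters beyond the first $k$ equal to $0$, and let

$$F_0(x,a)=\bar u+\Big(s^{k+1}+\sum_{i=1}^k a_is^{i-1}-|\zeta|^2\Big)e.$$

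Restrict $\zeta$ to a small closed ball and $(s,a)$ to the closure of a small open ball $V_0$, both centered at the origin. For $F$ near $F_0$, the function $h\circ F$ is strongly concave in $\zeta$, with an interior maximizer $\bar\zeta(s,a)$ of class $\mathcal C^{k-1}$. As in Lemma 4.1, the maximum value $\chi_F(s,a)$ is of class $\mathcal C^k$. Adding a small term $\beta(s)e$ to $F$ adds $\beta$ to $\chi_F$. The mapping

$$\Phi_F=(\chi_F,\partial_s\chi_F,\dots,\partial_s^k\chi_F):\ \overline V_0\to\mathbf R^{k+1}$$

depends continuously on $F$ in the uniform norm. For $F_0$ its only zero is the origin, and that zero is nondegenerate. Choose a neighborhood $\mathcal U$ of $F_0$ in which $\Phi_F$ has nonzero degree on $V_0$.

We use the Banach–Mazur game, in which two players alternately choose nested nonempty open subsets of $\mathcal U$. A set is residual if the second player can force the intersection to lie in it [8, Theorem 8.33].

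At move $j$ the second player will also choose a number $0<t_j<1/j$ and an open ball $V_j$ with $\overline V_j\subset V_{j-1}$. For every $F$ in the set played, $\Phi_F$ is to have nonzero degree on $V_j$, and for all $(s,a)\in\overline V_j$ we are to have

$$\chi_F(s+100t_j,a)>0,\qquad \chi_F(s+\lambda t_j,a)<0\quad(\tfrac12\le\lambda\le2). \tag{5.1}$$

To make the move, take a smooth $F$ in the opponent's set. By Sard's theorem, adding $e$ times a small polynomial in $s$ of degree at most $k$ makes $0$ a regular value of $\Phi_F$. The degree condition then provides a nondegenerate zero $(s_0,a_0)\in V_{j-1}$. There $\chi_F(s_0+t,a_0)=O(t^{k+1})$.

Let $\omega$ be smooth, equal to $1$ on $[\frac12,2]$ and supported in $[\frac14,4]$. The functions

$$\omega_t(s)=t^k\,\omega\big((s-s_0)/t\big),\qquad 0<t\le1, \tag{5.2}$$

are bounded in $\mathcal C^k$. Add $\epsilon(\omega_{100t}-\omega_t)e$ to $F$, choosing first $\epsilon>0$ and then $t=t_j$ small. The new family remains in the opponent's set, satisfies (5.1) at $(s_0,a_0)$, and is unchanged near $s=s_0$. A small ball $V_j$ about $(s_0,a_0)$ and a small neighborhood of this family complete the move.

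Let $F$ lie in the intersection of all the sets played, and let $(s^*,a^*)\in\bigcap\overline V_j$. By (5.1) and continuity, $\chi_F(s^*,a^*)=0$. Hence $x^*=(\bar\zeta(s^*,a^*),s^*)$ is feasible for $f_{a^*}$. Put $\xi=(\partial_s\bar\zeta(s^*,a^*),1)$.

The first inequality in (5.1) gives feasible points $x^*+100t_j(\xi+o(1))$. The first quotients at these points are bounded, by (A), so $S^+$ contains a point above $\xi$. The second inequality shows that, for large $j$, the quotient with step $t_j$ equals $\infty$ on a fixed neighborhood of $\xi$. Hence $S^-$ contains no such point. ■

Under the hypotheses of Theorem 5.1, then, twice epi-differentiability throughout a family is generic if and only if $p<k$. Our last result shows that the parameter gained in §4 can be lost when $g$ is not Lipschitz. Both bounds in Theorem 3.3 are therefore exact for the class of functions considered there.

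**THEOREM 5.2.** *Let $n=d=1$, $g(u)=|u|^{1/k}$ and $p\ge k-1$. For all $F$ in a residual subset of some nonempty open set of $\mathcal C^k$ families, some $f_a$ fails to be twice epi-differentiable at some point.*

PROOF. Set the parameters beyond the first $k-1$ equal to $0$, and let $F$ be near $s^k+\sum_{i=1}^{k-1}a_is^{i-1}$. The $\mathcal C^1$ mapping $(F,\partial_sF,\dots,\partial_s^{k-1}F)$ has a unique zero $(s_0,a_0)$ near the origin. This zero and the number $c=\partial_s^kF(s_0,a_0)/k!>0$ depend continuously on $F$. With $v=c^{1/k}$ we have $f_{a_0}(s_0+\sigma)=v|\sigma|+o(|\sigma|)$, so $v$ is an epi-gradient.

Let $\mathcal O_j^\pm$ be the set of these $F$ for which some $0<t<1/j$ satisfies

$$\pm\Delta_t^2f_{a_0}(s_0,v)(\lambda)>1\quad\text{for all }\lambda\in[\tfrac12,2].$$

These sets are open. To see that they are dense, add $\pm\epsilon\omega_t$ from (5.2) to $F$, with $\epsilon>0$ small. This leaves $s_0$, $a_0$ and $v$ unchanged, and makes

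$$f_{a_0}(s_0+\lambda t)=t\,\big(c\lambda^k\pm\epsilon+o(1)\big)^{1/k}\qquad(t\downarrow0)$$

uniformly for $\lambda\in[\frac12,2]$. The second quotient then tends uniformly to $\pm\infty$.

For $F$ in all the sets $\mathcal O_j^+$ and $\mathcal O_j^-$, the second quotients have no epi-limit at $\lambda=1$. ■
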